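# A Short Proof of the Decomposition Guarantee for the One-Warehouse Multi-Retailer Problem with Concave Batch Order Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Yu, Toriello and Dessouky (2020) showed that optimal solutions of two single-echelon relaxations of the *one-warehouse multi-retailer* (OWMR) problem can be recombined in $O(NT)$ time into a $(K+3)$-approximation. Their setting has $N$ retailers, $T$ periods, stationary costs, linear holding costs, and piecewise linear concave batch order costs with $K$ positive slopes at the warehouse. We give a short, self-contained proof, with a simpler recombination and the ratio $K+2$. Each warehouse order is replaced by an affine upper bound, and each unit of demand takes its cheapest option. The same accounting handles arbitrary concave batch costs. Again given optimal subproblem solutions, it yields the ratio $\lceil\log_2T\rceil+1$ for $T\ge2$. It yields the ratio $2$ when the smaller of the warehouse's and the retailer's holding rates is the same for all retailers.

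## 1 Introduction

In the *one-warehouse multi-retailer* (OWMR) problem, a warehouse buys one product and distributes it to $N$ retailers, whose demands over $T$ periods are known and must be met on time. Every facility pays for its orders and for its stock, and we seek the cheapest plan. We consider *concave batch costs*: goods travel in batches of capacity $Q$, and the price of a batch is a concave function of its load. Truckload and incremental discounts are examples.

A natural approach is to plan the two echelons separately and then reconcile the plans. The main theorem of Hu et al. (2020, Theorem 5.6) says that reconciliation takes $O(NT)$ time and loses a factor of at most $K+3$ when the batch price is *piecewise linear* (PWL) and the warehouse's has $K\ge1$ positive slopes. The purpose of this paper is a simpler proof of that guarantee.

### 1.1 Literature Review

The OWMR problem is NP-hard already with fixed order costs (Arkin et al. 1989), a case for which Levi et al. (2008) gave a 1.8-approximation by LP rounding. The decomposition we use, including its lower bound with halved holding rates, is due to Stauffer et al. (2011) and Gayon et al. (2017). The latter paper obtains 2-approximations for several cost structures, including fixed batch costs and warehouse costs sandwiched between affine functions.

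Hu et al. (2020) is the closest work, and we take several ideas from it:

- attaching a tangent line to each warehouse order;
- splitting a retailer order where the slope reaches a new minimum;
- paying for full batches out of the total demand;
- using dyadic meeting periods to obtain a logarithmic ratio.

Their proof of the PWL theorem first derives a regeneration property from extreme network flows. It then moves quantities according to several cases, and bounds full batches and two kinds of partial batches separately.

Treating the tangents of a concave cost as fixed-charge options is standard. Magnanti and Stratila (2012) use this device in a 4-approximation for joint replenishment with concave item costs and a fixed joint cost. For submodular joint replenishment, Bosman and Olver (2020) give an $O(\log\log\min\{N,T\})$-approximation. Levi et al. (2026) give an $(8k+1)$-approximation when the cost depends on weighted totals in $k$ item categories. Both round a linear program, and neither concerns the recombination of single-echelon solutions.

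### 1.2 Our Contribution

Two changes shorten the proof. First, we raise each tangent slope to at least the unit price of a full batch. The resulting line bounds the cost of an order of any size, so full and partial batches need no separate treatment. Second, each unit of demand is ordered in the period that minimizes a simple price. Its original period is one of the candidates, which gives the cost bound at once. No regeneration property or other structure of optimal solutions is needed.

Our rule differs from that of Hu et al., but it accepts the same inputs, has the same running time and improves the ratio. Remark 5.4 shows that our calculation also applies to their rule.

Table 1 lists the results. All of them assume optimal subproblem solutions, stationary costs, linear holding rates $h_0,\dots,h_N$, and non-decreasing subadditive retailer order costs. The first row is the main theorem. The other two reuse its lemmas, and to our knowledge the constant ratio in the second row is new.

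| Warehouse batch cost | Further assumption | Hu et al. | This paper | Recombination time |
|---|---|---|---|---|
| PWL concave, $K$ positive slopes | none | $K+3$ | $K+2$ | $O(NT)$ |
| Concave | $\min\{h_0,h_i\}$ equal for all $i$ | $\lceil\log_2T\rceil+2$ | $2$ | $O(NT)$ |
| Concave | $T\ge2$ | $\lceil\log_2T\rceil+2$ | $\lceil\log_2T\rceil+1$ | $O(NT\log T)$ |

*Table 1: Approximation ratios.*

We state the model in §2 and the subproblems in §3. The cost accounting is in §4 and the main theorem in §5. General concave batch costs are treated in §6, and §7 concludes.

## 2 OWMR Formulation

Facility $0$ is the warehouse, and retailer $i\in\{1,\dots,N\}$ has demand $d_i^t\ge0$ in period $t\in\{1,\dots,T\}$. Facility $i$ has order cost $C_i$ and holding rate $h_i\ge0$. With order quantities $q_i^t$ and inventories $I_i^t$, the problem is

$$
\begin{aligned}
\text{(OWMR)}\quad\min\ &\sum_{t=1}^T\sum_{i=0}^N\big(C_i(q_i^t)+h_iI_i^t\big)\\
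\text{s.t. }\ &I_0^t=I_0^{t-1}+q_0^t-\textstyle\sum_{i=1}^Nq_i^t,\\
&I_i^t=I_i^{t-1}+q_i^t-d_i^t\qquad(i\ge1),\\
&I_i^0=I_i^T=0,\qquad q,I\ge0.
\end{aligned}
$$

The warehouse has a concave batch cost,

$$C_0(kQ+y)=k\,c(Q)+c(y),\qquad k\in\mathbb Z_{\ge0},\quad 0\le y<Q,$$

where $c$ is non-decreasing and concave on $[0,Q]$ and $c(0)=0$. A jump at $0$ is allowed. In the PWL case, $c$ is piecewise linear on $(0,Q]$ with $K\ge0$ positive slopes, and possibly a flat piece.

Each retailer cost $C_i$ is non-decreasing and subadditive, with $C_i(0)=0$. Every concave batch cost, including $C_0$, has these properties. To check subadditivity, remove full batches and take $x,y<Q$. Concavity shows that $c(x)+c(y)$ is at least $c(x+y)$ if $x+y\le Q$, and at least $c(Q)+c(x+y-Q)$ otherwise.

We describe solutions by following divisible *units* of demand. Following the product *first-in-first-out* (FIFO) divides any solution into finitely many classes of identical units, and a sum over units means the quantity-weighted sum over these classes. Suppose a unit of retailer $i$, due in period $t$, is ordered by the warehouse in period $m$ and shipped to the retailer in period $r$, where $m\le r\le t$. Its holding cost is then

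$$h_0(r-m)+h_i(t-r).\tag{1}$$

Conversely, choosing such $m$ and $r$ for every unit defines a feasible solution.

In running times, an arithmetic operation, a rounding or a query for a slope of $c$ counts as one step.

## 3 Single-Echelon Subproblems

Let $\bar h_i=\min\{h_0,h_i\}$. In both subproblems, every unit is ordered once, no later than its due date.

- In the *long-haul problem* (LHP), the orders of all retailers in a period are pooled and priced by $C_0$. A unit of retailer $i$ is held at rate $\bar h_i/2$.
- In the *short-haul problem* (SHP), retailer $i$'s orders are priced by $C_i$, and its units are held at rate $h_i/2$.

Write $Z^*$ for an optimal value. The following bound is due to Stauffer et al. (2011) and Gayon et al. (2017), and we include its proof.

**Proposition 3.1.** $Z^*(\mathrm{LHP})+Z^*(\mathrm{SHP})\le Z^*(\mathrm{OWMR})$.

*Proof.* Given an OWMR solution, order each unit in period $m$ in LHP and in period $r$ in SHP. The total order cost is unchanged. The holding cost (1) is at least $\bar h_i(t-m)$ and at least $h_i(t-r)$. It is therefore at least their average, which is what the unit pays for holding in the two subproblems together. ∎

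Now fix any feasible solutions of LHP and SHP. Let $W$ and $V$ be their respective order costs, and let $H$ be their combined holding cost. If both solutions are optimal, then

$$W+V+H\le Z^*(\mathrm{OWMR}).\tag{2}$$

Match each retailer's orders to its demands by FIFO in both solutions. The units in one positive SHP order form a *lot*. The lot's *start* $s$ and *end* $e$ are its earliest and latest due dates. By FIFO, a lot ends no later than the same retailer's next lot starts, so the intervals $[s,e]$ have total size $O(T)$ for each retailer.

Whenever we discuss a unit, $i$ is its retailer, $t$ its due date, $s$ the start of its lot and $\tau$ its LHP order period. Thus $s\le t$ and $\tau\le t$. A lot is ordered in SHP no later than its start, so

$$\sum_{\text{units}}\big[\bar h_i(t-\tau)+h_i(t-s)\big]\le2H.\tag{3}$$

## 4 OWMR Approximation

Let $q_\tau$ be the total LHP order in period $\tau$, and let $P=\{\tau:q_\tau>0\}$. Put $\lambda=c(Q)/Q$ and $g(x)=c(\min\{x,Q\})$. The function $g$ is non-decreasing and concave on $[0,\infty)$. For $\tau\in P$, let $\sigma_\tau$ be its right derivative at $q_\tau$, and define

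$$\rho_\tau=g(q_\tau)-\sigma_\tau q_\tau,\qquad\eta_\tau=\max\{\sigma_\tau,\lambda\}.$$

We call $x\mapsto\rho_\tau+\eta_\tau x$ *line* $\tau$.

**Lemma 4.1.** *For every $\tau\in P$:*

*i) $C_0(x)\le\rho_\tau+\eta_\tau x$ for all $x\ge0$;*

*ii) $0\le\rho_\tau\le C_0(q_\tau)$ and $\rho_\tau+\eta_\tau q_\tau\le2C_0(q_\tau)$;*

*iii) if $\eta_\tau>\lambda$, then $\rho_\tau+\eta_\tau q_\tau\le C_0(q_\tau)$.*

*Proof.* Concavity gives $c(y)\le\rho_\tau+\sigma_\tau y$ on $[0,Q]$, and in particular $\rho_\tau\ge0$. For $x=kQ+y$ with $0\le y<Q$, we get

$$C_0(x)=\lambda kQ+c(y)\le\rho_\tau+\eta_\tau x.$$

Next, $\rho_\tau\le g(q_\tau)\le C_0(q_\tau)$. Also $\lambda q_\tau\le C_0(q_\tau)$, because $c(y)\ge\lambda y$ on $[0,Q]$. Finally, $\rho_\tau+\eta_\tau q_\tau$ equals $g(q_\tau)$ if $\eta_\tau>\lambda$, and is at most $g(q_\tau)+\lambda q_\tau$ otherwise. ∎

A *routing* gives each unit a warehouse order period $m\le t$ and a line $j\in P$ with which to account for it. The unit is shipped to its retailer in period $s$ if $m<s$ and $h_0\le h_i$, and in period $m$ otherwise. In other words, a unit that arrives before its lot starts waits wherever storage is cheaper. The resulting solution is feasible. Define the unit's *charge* as

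$$\chi=\eta_j+\bar h_i(s-m)^++h_i\big(t-\max\{s,m\}\big),$$

where $x^+=\max\{x,0\}$.

**Lemma 4.2.** *If each lot is shipped in at most $k$ periods, and each line $j$ is used in at most $n_j$ periods, then the routing costs at most*

$$kV+\sum_{j\in P}n_j\rho_j+\sum_{\text{units}}\chi.$$

*Proof.* By monotonicity, each of the at most $k$ shipments of a lot costs no more than the whole lot. By subadditivity, merging a retailer's simultaneous shipments adds no cost. So the retailers pay at most $kV$ for orders.

Group each warehouse order by line. By subadditivity and Lemma 4.1(i), the warehouse pays at most $\rho_j$ for each period in which line $j$ is used, plus $\eta_j$ for each unit on that line. The last two terms of $\chi$ equal the unit's holding cost (1). ∎

Within a lot, the shipping period depends only on $m$. To bound $k$, it therefore suffices to count the values of $m$ in each lot.

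## 5 Approximation for PWL Concave Batch Costs

For a lot of retailer $i$ with start $s$, define the *price* of a period $m\in P$ as

$$p(m)=\eta_m+\bar h_i(s-m)^+.$$

The recombination consists of one rule:

> A unit due in period $t$ is ordered in the earliest period $m\in P\cap[1,t]$ of minimum price, and uses line $m$.

The candidate set is nonempty, since it contains the unit's LHP period $\tau$. Algorithm 1 carries out the rule.

**Algorithm 1** (Recombination for PWL concave batch order costs)

1. **for** each lot, with start $s$ and end $e$, **do**
2. &emsp; $m\leftarrow$ the earliest minimizer of $p$ on $P\cap[1,s]$
3. &emsp; **for** $t=s,\dots,e$ **do**
4. &emsp;&emsp; **if** $t\in P$ and $\eta_t<p(m)$ **then** $m\leftarrow t$
5. &emsp;&emsp; give period $m$ and line $m$ to the lot's units due in $t$

**Example 1.** Let $Q=9$ and $c(y)=\min\{6y,\,3+3y,\,9\}$, so that $K=2$ and $\lambda=1$. Consider the following LHP quantities, and a lot with $s=3$, $e=7$ and $\bar h_i=1$.

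| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $q_t$ | 0.5 | 0.5 | 0 | 0.5 | 1.5 | 0.5 | 9 |
| $p(t)$ | 8 | 7 | – | 6 | 3 | 6 | 1 |
| $m$ for units due in $t$ | | | 2 | 4 | 5 | 5 | 7 |

The lot uses $K+2=4$ periods.

One lemma controls the retailers' orders and another controls the charges.

**Lemma 5.1.** *Each lot uses at most $K+2$ values of $m$.*

*Proof.* After its initial choice, $m$ changes only to a period $t>s$ whose price $p(t)=\eta_t$ is strictly lower than the current price. The slopes $\eta_t$ take at most $K+1$ values, so $m$ changes at most $K+1$ times. ∎

**Lemma 5.2.** *Every unit has $\chi\le\eta_\tau+\bar h_i(t-\tau)+h_i(t-s)$.*

*Proof.* Since $\tau$ is a candidate, $p(m)\le p(\tau)$. Since $s,\tau\le t$, we have $(s-\tau)^+\le t-\tau$. Hence

$$\chi\le p(m)+h_i(t-s)\le p(\tau)+h_i(t-s)\le\eta_\tau+\bar h_i(t-\tau)+h_i(t-s).\qquad∎$$

**Theorem 5.3.** *Suppose the warehouse has a PWL concave batch cost with $K\ge0$ positive slopes. From any feasible LHP and SHP solutions, Algorithm 1 builds in $O(NT)$ time an OWMR solution of cost at most*

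$$2W+(K+2)V+2H.$$

*If the two solutions are optimal, this is a $(K+2)$-approximation.*

*Proof.* Apply Lemma 4.2 with $k=K+2$ and $n_j=1$. The units with LHP period $\tau$ have total quantity $q_\tau$. By Lemma 5.2, inequality (3) and Lemma 4.1(ii), the cost is at most

$$(K+2)V+\sum_{\tau\in P}(\rho_\tau+\eta_\tau q_\tau)+2H\le(K+2)V+2W+2H.$$

The ratio follows from (2).

For the running time, Line 2 minimizes $\eta_m-\bar h_im$ over $P\cap[1,s]$. One pass of prefix minima answers this for all lots of retailer $i$. Forming the lots and scanning their intervals also takes $O(T)$ time per retailer. ∎

This proves the guarantee of Theorem 5.6 of Hu et al. (2020). It also contains their Corollaries 5.7 and 5.8, on fixed batch costs ($K=0$) and subadditive retailer costs.

**Remark 5.4.** The same calculation applies to Algorithm 2 of Hu et al., on the inputs for which it is specified. In those inputs each lot is ordered at its start $s$, and at most one of the LHP orders that feed it by period $s$ has a partial batch. Their rule moves a unit with $\tau>s$ to a period in $(s,\tau]$ of no larger slope. A unit with $\tau\le s$ keeps its warehouse period or moves to one in $[\tau,s]$ with $\sigma_m=0$. In either case $p(m)\le p(\tau)$, which is all that Lemma 5.2 needs. A lot is shipped in at most two periods up to $s$ and at most $K+1$ periods after $s$, so the cost is at most $2W+(K+3)V+2H$.

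## 6 Approximation for Concave Batch Costs

We now let $c$ be any non-decreasing concave function with $c(0)=0$. The number of slopes no longer limits the splitting of a lot. We limit it instead by using a line in more than one period.

### 6.1 A Common Holding Rate

Suppose that $\bar h_i=h$ for all $i$. This holds, for instance, if storage is cheapest at the warehouse or if all retailers have the same rate. It is the condition under which Hu et al. solve LHP in polynomial time (their Observation 3.1).

By Lemma 4.1(iii), we can afford a second copy of every line with $\eta_\tau>\lambda$. We place the copy early enough that the extra holding cost balances the excess slope. This conversion of a cost into a distance is similar in spirit to the radii of Mettu and Plaxton (2003).

If $\eta_\tau=\lambda$, put $a(\tau)=\tau$. Otherwise, let $a(\tau)$ be the earliest period $a\ge1$ with $h(\tau-a)\le\eta_\tau-\lambda$. In both cases $a(\tau)\le\tau$, and

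$$h\big(\tau-a(\tau)\big)\le\eta_\tau-\lambda\le h(\tau-s)\qquad\text{for }1\le s<a(\tau),\tag{4}$$

where the left inequality holds even if $a(\tau)=1$.

For a lot with start $s$, make two choices.

- Let $j$ minimize $\eta_j-h\,a(j)$ over $j\in P$ with $a(j)\le s$. A candidate exists, because some unit is due in period $s$.
- Let $b$ be the earliest period in $P$ with $a(b)>s$, or $b=\infty$ if there is none. Note that $b>s$.

Units due before $b$ get period $a(j)$ and line $j$. The remaining units get period $b$ and line $b$. In both cases the period is at most the due date.

**Theorem 6.1.** *Suppose the warehouse has a concave batch cost and $\min\{h_0,h_i\}$ is the same for all retailers. The routing above takes $O(NT)$ time and costs at most $2(W+V+H)$. Given optimal LHP and SHP solutions, it is a 2-approximation.*

*Proof.* We claim that every unit satisfies

$$\chi\le2\eta_\tau-\lambda+h(t-\tau)+h_i(t-s).\tag{5}$$

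If $t\ge b$, the right inequality of (4) for $b$, together with $h\le h_i$, gives

$$\chi=\eta_b+h_i(t-b)\le\lambda+h(b-s)+h_i(t-b)\le\lambda+h_i(t-s).$$

This implies (5), since $\eta_\tau\ge\lambda$.

If $t<b$, then $\tau<b$. So $a(\tau)\le s$, and $\tau$ was a candidate for $j$. The left inequality of (4) gives

$$\chi\le\eta_\tau+h\big(s-a(\tau)\big)+h_i(t-s)\le2\eta_\tau-\lambda+h(s-\tau)+h_i(t-s),$$

and (5) follows from $s\le t$.

Apply Lemma 4.2 with $k=2$, taking $n_\tau=1$ if $\eta_\tau=\lambda$ and $n_\tau=2$ otherwise. By (3) and (5), the cost is at most

$$2V+2H+\sum_{\tau\in P}\big[n_\tau\rho_\tau+(2\eta_\tau-\lambda)q_\tau\big].$$

Each bracket is at most $2C_0(q_\tau)$, by Lemma 4.1(ii) if $\eta_\tau=\lambda$ and by Lemma 4.1(iii) otherwise. The ratio follows from (2).

Each $a(\tau)$ takes constant time. The period $b$ is non-decreasing in $s$, and $j$ is a prefix minimum once $P$ is bucketed by $a(\cdot)$. Both can therefore be tabulated for all $s$ in $O(T)$ time. Routing the lots takes $O(NT)$ time. ∎

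The next corollary is the only result here that depends on an outside theorem. Single-item lot sizing with a stationary concave batch order cost and linear holding cost can be solved in $O(T^4)$ time (Akbalik and Rapine 2012, as applied in Hu et al. 2020, §3).

**Corollary 6.2.** *If every facility has a concave batch order cost and $\min\{h_0,h_i\}$ is the same for all retailers, then OWMR has a 2-approximation algorithm running in $O(NT^4)$ time.*

*Proof.* LHP is one single-item problem, and SHP consists of $N$ of them. Solve these and apply Theorem 6.1. ∎

### 6.2 Arbitrary Holding Rates

Here we use the dyadic idea of Hu et al. (2020, §6). Let $T\ge2$ and $L=\lceil\log_2T\rceil$.

- A unit with $\tau\le s$ gets the period and line chosen in Line 2 of Algorithm 1.
- A unit with $\tau>s$ keeps line $\tau$. It gets the period $m\in(s,\tau]$ for which $m-1$ is divisible by the highest power of two.

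**Theorem 6.3.** *Suppose the warehouse has a concave batch cost and $T\ge2$. This routing takes $O(NT\log T)$ time and costs at most $(L+1)(W+V)+2H$. Given optimal LHP and SHP solutions, it is a $(\lceil\log_2T\rceil+1)$-approximation.*

*Proof.* Let $\tau>s$, and let $2^\ell$ be the highest power in question, so that $0\le\ell<L$. Of two consecutive multiples of $2^\ell$, one is a multiple of $2^{\ell+1}$. Hence $m-1$ is the only multiple of $2^\ell$ in $[s,\tau-1]$, and

$$m=1+2^\ell\lceil s/2^\ell\rceil=1+2^\ell\lfloor(\tau-1)/2^\ell\rfloor.$$

By the first expression, a lot uses at most $L$ periods after $s$, and so at most $L+1$ in all. By the second, line $\tau$ is used in at most $L$ periods, counting $\tau$ itself, which is the value for $\ell=0$.

Every unit has $p$-value or slope no larger than at its LHP period: if $\tau\le s$ then $p(m)\le p(\tau)$, and if $\tau>s$ then $\chi=\eta_\tau+h_i(t-m)$ with $m>s$. So the bound of Lemma 5.2 still holds. Lemma 4.2 and (3) bound the cost by

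$$(L+1)V+2H+\sum_{\tau\in P}(L\rho_\tau+\eta_\tau q_\tau).$$

By Lemma 4.1(ii), the sum is at most $(L+1)W$. The ratio follows from (2).

Under FIFO, the quantities $s$, $\tau$ and $t$ are non-decreasing along each retailer's demand. There are thus $O(T)$ classes of units per retailer, and each is routed in $O(\log T)$ time. ∎

## 7 Conclusions

The guarantee for PWL concave batch costs follows from one affine bound per warehouse order and one price comparison per unit. Optimality of the subproblem solutions is used only in the lower bound (2). If they are solved within a factor $\alpha$, all the ratios are simply multiplied by $\alpha$.

When the rates $\min\{h_0,h_i\}$ agree, the ratio is $2$ for every concave batch cost. When they differ, we do not know whether a recombination can achieve a ratio independent of both $K$ and $T$, and we do not give a polynomial algorithm for LHP. We also do not treat the extensions of Hu et al. to subadditive warehouse order costs and subadditive holding costs.

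## References

A. Akbalik and C. Rapine. Polynomial time algorithms for the constant capacitated single-item lot sizing problem with stepwise production cost. *Operations Research Letters*, 40:390–397, 2012.

E. Arkin, D. Joneja, and R. Roundy. Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8:61–66, 1989.

T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Integer Programming and Combinatorial Optimization*, 2020. arXiv:1912.00101.

J.-P. Gayon, G. Massonnet, C. Rapine, and G. Stauffer. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42:854–875, 2017.

W. Hu, Z. Yu, A. Toriello, and M.M. Dessouky. Decomposition-based approximation algorithms for the one-warehouse multi-retailer problem with concave batch order costs. *Optimization Online*, version of May 8, 2020.

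R. Levi, G. Perakis, and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858, 2026.

R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

T.L. Magnanti and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

R.R. Mettu and C.G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

G. Stauffer, G. Massonnet, C. Rapine, and J.-P. Gayon. A simple and fast 2-approximation algorithm for the one-warehouse multi-retailer problem. In *Proceedings of the Twenty-Second Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 67–79, 2011.
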